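# PORTFOLIO SIZE AND THE SAFE RETURN: NECESSARY AND SUFFICIENT CONDITIONS FOR MANY RISKY ASSETS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine which investors never increase their total holding of $n$ risky assets when the safe return rises. A necessary and sufficient condition is obtained for every smooth decision criterion on a finite state space, and is then made explicit for expected utility.

For a lender with convex marginal utility who cannot sell short, the property holds in all markets with nonnegative integrable returns exactly in two cases. Either the utility is exponential, or relative risk aversion is at most one and risk tolerance satisfies an explicit three-point inequality. Neither of the one-asset conditions of Fishburn and Porter suffices for two risky assets.

For a borrower who cannot sell short, the property holds in all finite-state markets with positive returns if and only if the utility is exponential or $\sqrt{(x+a)A(x)}$ varies by at most 2 for some $a\ge0$, where $A$ is absolute risk aversion. When short sales and returns of either sign are admitted, a smooth criterion has the property if and only if its certainty equivalent is shift additive.

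**Key Words:** Portfolio Selection, Comparative Statics, Safe Return, Risk Aversion, Optimized Certainty Equivalent

## 1. Introduction

The response of risk taking to the rate of interest has been a subject of portfolio theory since Tobin [13] and Arrow [1]. For an expected utility maximizer and a single risky asset, the basic result is due to Fishburn and Porter [4]. A rise in the safe return moves money out of the risky asset if absolute risk aversion is nondecreasing, or if relative risk aversion never exceeds one. Related two-asset results appear in Kira and Ziemba [9] and in Kubler, Selden and Wei [10]. With several risky assets the composition of the portfolio also moves. For changes in wealth, Cass and Stiglitz [3] and Hart [6] showed that this destroys the one-asset conclusions unless the utility has the separation property.

Consider an investor with wealth $w$ who places amounts $y_1,\dots,y_n$ in assets with random gross returns $R_1,\dots,R_n$. The *portfolio size* is $\xi=\sum y_i$. The remainder $y_0=w-\xi$ earns the safe gross return $\rho$, so final wealth is

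$$X=\rho y_0+\sum_{i=1}^n y_iR_i. \tag{1.1}$$

We say that the *safe return law* holds if the optimal $\xi$ is a nonincreasing function of $\rho$.

Ben-Tal and Teboulle [2, Theorem 5.1] proved this law at interior optima, for any $n$, for an investor who maximizes the Optimized Certainty Equivalent (OCE)

$$S_u(X)=\sup_\eta\{\eta+Eu(X-\eta)\}.$$

They contrasted it with the expected utility result, which needs a single risky asset and restrictions on $u$. They attributed the advantages of the OCE partly to its shift additivity, $S_u(X+c)=S_u(X)+c$. Their comparison raises two questions. Which expected utility maximizers obey the law when $n$ is arbitrary? And to what extent is shift additivity necessary?

After the preliminaries in Section 2, we compute in Section 3 the largest value that $d\xi/d\rho$ can take at a given optimum. This gives an exact test of the law for every smooth criterion.

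Section 4 contains the main result. For a lender who maximizes expected utility and is prudent ($u'$ convex, see Kimball [8]), the test reduces to closed-form conditions on $u$. Without prudence these conditions remain necessary, but the exact test that we obtain is a moment inequality.

Section 5 draws the consequences. Both conditions of [4] become insufficient at $n=2$. The bound of one on relative risk aversion is sufficient for every $n$ under Arrow's hypotheses of decreasing absolute and increasing relative risk aversion. It is also sufficient under a third derivative condition, for which we find the best constant. In contrast with Hart's theorem, the law therefore holds far beyond the separating utilities.

Section 6 gives a closed-form characterization for borrowers, with no prudence assumption. Section 7 treats short sales and proves a converse to the theorem of [2].

The closest general results concern the law of demand. See Mitjuschin and Polterovich [11], Kannai [7], and Quah [12], who showed that it holds when relative risk aversion varies by at most 4. The law of demand controls the number of bonds $\rho y_0$. For a lender this does not settle the direction in which $\xi$ moves. For a borrower it gives a sufficient condition, and our exact condition is weaker than Quah's bound. The completion of a square in Section 3 is familiar from that literature. The separating hyperplane argument of Section 6 is a standard device in the theory of risk (see Gollier [5]). We know of no earlier characterization of the safe return law for more than one risky asset.

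## 2. The Portfolio Problem: Basic Properties

A *market* is a random vector $R$ such that $1,R_1,\dots,R_n$ are linearly independent. Throughout, $w>0$ and $\rho>0$. We distinguish three investors:

- the *lender*, with $y_1,\dots,y_n\ge0$ and $y_0\ge0$ (the model of [2]);
- the *borrower*, with $y_1,\dots,y_n\ge0$ and $y_0\le0$;
- the *short seller*, whose holdings are unrestricted.

An investor *obeys the law* in a market if, for every $w$, the optimal $\xi$ is nonincreasing on each interval of values of $\rho$ on which an optimum exists.

Let there be $S$ states, and let $\mathbf 1=(1,\dots,1)^T$. A *smooth criterion* is a $C^2$ function $V$ on $(0,\infty)^S$ with positive partial derivatives, whose Hessian is negative definite on the hyperplane orthogonal to $\nabla V$. Only portfolios with $X\in(0,\infty)^S$ are admitted. Expected utility and the OCE are smooth criteria when $u\in C^2$ and $u'>0>u''$.

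At a point $X$ define

$$Q=\frac{\nabla V(X)}{\nabla V(X)^T\mathbf 1},\qquad \langle d,d'\rangle=-\frac{d^T\nabla^2V(X)\,d'}{\nabla V(X)^T\mathbf 1},\qquad H=\{d: E_Qd=0\}.$$

Thus $Q$ is a probability vector, and $\langle\cdot,\cdot\rangle$ is an inner product on $H$, with norm $\|\cdot\|$. Put

$$m=E_QX,\qquad U=X-m\mathbf 1\in H,$$

and define $g\in H$ by

$$\langle g,d\rangle=-\langle\mathbf 1,d\rangle\quad\text{for all } d\in H. \tag{2.1}$$

The vector $g$ measures the wealth effect. In a complete market, $\mathbf 1+g$ is the derivative of optimal final wealth with respect to $m$.

**Proposition 2.1** For a smooth criterion the Karush-Kuhn-Tucker (KKT) conditions are necessary and sufficient for optimality. The optimal portfolio is unique and continuous in $\rho$ wherever it exists.

**Proof:** On any segment, a critical point of $V$ is a strict local maximum, so $V$ has no interior minimum there. Hence $X'\ne X$ and $\nabla V(X)^T(X'-X)\le0$ imply $V(X')<V(X)$. This gives sufficiency and uniqueness. Necessity holds because the constraints are linear.

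For continuity, restrict the problem to a small compact neighborhood of the optimum. By the maximum theorem, nearby values of $\rho$ have nearby local maximizers. These satisfy the KKT conditions and are therefore optimal. Q.E.D.

Let $Z_i=R_i-\rho\mathbf 1$, and let $I$ be a nonempty set of risky assets. Call $(\rho,y,I)$ *stationary* if $y_i=0$ for risky $i\notin I$ and $E_QZ_i=0$ for $i\in I$. In that case $m=\rho w$ and $U=\sum_Iy_iZ_i$.

The Jacobian of the equations $\nabla V(X)^TZ_i=0$ with respect to $(y_i)_{i\in I}$ is negative definite. So a stationary point lies on a locally unique $C^1$ branch of stationary points, parametrized by $\rho$. A dot denotes differentiation along this branch.

**Proposition 2.2** At a stationary point, let $v$ be the vector in the span of $\{Z_i\}_{i\in I}$ with $\langle v,Z_i\rangle=1$ for all $i\in I$. Then

$$\langle v,U\rangle=\xi,\qquad \dot\xi=y_0\langle g,v\rangle-\|v\|^2. \tag{2.2}$$

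**Proof:** The first identity is immediate. We have $\dot X=y_0\mathbf 1+\delta$, where $\delta=\sum\dot y_iZ_i$. Differentiating $\nabla V(X)^TZ_i=0$ gives $\langle\dot X,Z_i\rangle=-1$, that is,

$$\langle\delta,Z_i\rangle=\langle y_0g-v,Z_i\rangle,\qquad i\in I.$$

By linearity $Z_i$ may be replaced by $v$, and $\langle\delta,v\rangle=\dot\xi$. Q.E.D.

**Proposition 2.3** The lender obeys the law if $\dot\xi\le0$ at all feasible stationary points with $0<\xi<w$. The same holds for the borrower with $\xi>w$, and for the short seller with $\xi$ unrestricted.

**Proof:** Let $\xi(\rho)$ lie in the indicated open range, and let $\rho_k\downarrow\rho$. Along a subsequence the optimal portfolios are stationary with a common set $I$. (Take the set of risky assets held, or all risky assets for the short seller.) Their limit is stationary with the same $I$, and they eventually lie on its branch. The difference quotients of $\xi$ along the subsequence thus tend to a number $\dot\xi\le0$.

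Hence the upper right Dini derivative of the continuous function $\xi$ is nonpositive wherever $\xi$ is in the open range. So $\xi$ is nonincreasing on every interval on which it stays in that range. Any increase of $\xi$ would include an increase on such an interval. Q.E.D.

## 3. The Largest Effect of a Change in the Safe Return

**Theorem 3.1** Let $V$ be a smooth criterion.

(a) At any stationary point with $\xi>0$,

$$\dot\xi\le\frac{y_0^2\|g\|^2}{4}-\frac{\big(\xi-\tfrac12y_0\langle g,U\rangle\big)^2}{\|U\|^2}. \tag{3.1}$$

(b) Let $X\in(0,\infty)^S$ be nonconstant and let $y_0<\min X$. Take $\rho=1$ and $w=m$. There is a market with positive returns and at most two risky assets which has a stationary point with final wealth $X$, safe holding $y_0$, positive risky holdings, and equality in (3.1).

**Proof:** (a) Since $\xi>0$, we have $U\ne0$. By (2.2),

$$\dot\xi=\tfrac14y_0^2\|g\|^2-\|v-\tfrac12y_0g\|^2,\qquad \langle v-\tfrac12y_0g,U\rangle=\xi-\tfrac12y_0\langle g,U\rangle.$$

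The Cauchy-Schwarz inequality gives (3.1). Equality holds when $v-\frac12y_0g$ is a multiple of $U$.

(b) Put $\xi=m-y_0>0$ and

$$\bar R=\mathbf 1+U/\xi=(X-y_0\mathbf 1)/\xi,$$

which is a positive vector. If $g$ is a multiple of $U$, use the single asset $\bar R$.

Otherwise let $v^*=\frac12y_0g+\kappa U$, with $\kappa$ chosen so that $\langle v^*,U\rangle=\xi$. Take $W\ne0$ in the span of $g$ and $U$ with $\langle v^*,W\rangle=0$. For small $\varepsilon>0$ set

$$R_1=\bar R+\varepsilon W,\qquad R_2=\bar R-\varepsilon W,\qquad y_1=y_2=\xi/2.$$

The returns are positive and final wealth is $X$. The vectors $Z_1,Z_2$ form a basis of the span of $g$ and $U$, which lies in $H$. Finally $\langle v^*,Z_i\rangle=1$, so $v=v^*$. Q.E.D.

*Interpretation.* Let $g^\perp$ be the component of $g$ orthogonal to $U$. The right side of (3.1) equals

$$\frac{\xi\,(y_0\langle g,U\rangle-\xi)}{\|U\|^2}+\frac{y_0^2}{4}\|g^\perp\|^2. \tag{3.2}$$

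The first term is the response when the composition is frozen, as in the one-asset theory. The second is the most that a change of composition can add.

**Theorem 3.2** Let $V$ be a smooth criterion.

(a) The lender obeys the law in all markets with positive returns if and only if, at every $X$, with $b=\min X$,

$$b\,\big(\|g\|\|U\|+\langle g,U\rangle\big)\le2(m-b). \tag{3.3}$$

(b) The borrower obeys the law in all such markets if and only if, at every $X$,

$$\|g\|\|U\|-\langle g,U\rangle\le2. \tag{3.4}$$

If either condition fails, the corresponding law fails in a market with at most two risky assets.

**Proof:** Both conditions are trivial for constant $X$. For nonconstant $X$, the right side of (3.1) is nonpositive exactly when

$$|y_0|\,\|g\|\|U\|\le\big|2\xi-y_0\langle g,U\rangle\big|.$$

As $\xi>0$, we always have $y_0\langle g,U\rangle-2\xi<|y_0|\,\|g\|\|U\|$. So the condition reduces to

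$$|y_0|\,\|g\|\|U\|+y_0\langle g,U\rangle\le2\xi. \tag{3.5}$$

For a lender with $0<\xi<w$ we have $0<\rho y_0<b$, and hence

$$\frac{y_0}{\xi}=\frac{\rho y_0}{m-\rho y_0}<\frac{b}{m-b}.$$

For a borrower, $|y_0|/\xi<1$. Thus (3.3), respectively (3.4), implies (3.5), and Proposition 2.3 gives the law.

If (3.3) fails, apply Theorem 3.1(b) with $y_0$ slightly below $b$. If (3.4) fails, apply it with $y_0$ large and negative. In both cases (3.5) fails, so $\dot\xi>0$. All constraints are slack, so by Proposition 2.1 the branch is optimal for $\rho$ near 1. Q.E.D.

## 4. The Case of Expected Utility

Let $u\in C^2(0,\infty)$ with $u'>0>u''$, and put $u(0)=u(0+)\ge-\infty$. Absolute risk aversion, risk tolerance and relative risk aversion are

$$A=-u''/u',\qquad T=1/A,\qquad \gamma(x)=xA(x).$$

The utility is *exponential* if $A$ is constant.

For $V(X)=\sum P_su(X_s)$, the vector $Q$ is proportional to $(P_su'(X_s))$. For fixed $X$, every positive probability vector $Q$ arises from some $P$. Moreover,

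$$\langle d,d'\rangle=E_Q[A(X)\,d\,d'],\qquad g=\frac{T(X)}{E_QT(X)}-\mathbf 1. \tag{4.1}$$

The form is now an inner product on all of $\mathbb R^S$. The orthogonal complement of $H$ is spanned by $T(X)$, and $g$ is the projection of $-\mathbf 1$ on $H$.

In Sections 4 and 5, "$u$ obeys the law" means that the lender obeys it in every market with nonnegative integrable returns, on any probability space.

**Proposition 4.1** The utility $u$ obeys the law if and only if every positive random variable $X$ with finitely many values, mean $m$ and minimum $b$ satisfies

$$E[A(X)(m-X)]+\sqrt{E[A(X)(X-m)^2]\Big(EA(X)-\frac1{ET(X)}\Big)}\le\frac{2(m-b)}b. \tag{4.2}$$

**Proof:** By (4.1), inequality (4.2) is (3.3) written in terms of the $Q$-distribution of $X$. So it is equivalent to the law in finite-state markets with positive returns. It remains to pass to a general market.

Take increasing finite partitions $\mathcal P_k$ generating $\sigma(R)$, and put $R^k_i=E[R_i\mid\mathcal P_k]+1/k$. Then $R^k\to R$ almost surely and in $L^1$, so $R^k$ is a market for large $k$.

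Fix $\rho$. Let $F_k$ and $F$ be the expected utilities in these markets, as functions on the lender's simplex. Each $F_k$ is continuous, and $F_k\ge F_{k+1}\ge F$ by Jensen's inequality. Fatou's lemma, applied to the difference between a tangent line of $u$ and $u$, gives $F_k\downarrow F$.

Let $y^k$ maximize $F_k$, and let $y^*$ be a limit point of $(y^k)$. For $j\le k$ we have $F_j(y^k)\ge F_k(y^k)\ge\sup F$. Letting $k\to\infty$ and then $j\to\infty$ shows that $y^*$ maximizes $F$. This maximizer is unique by strict concavity. Hence the portfolio sizes converge for each $\rho$, and monotonicity passes to the limit. Q.E.D.

We now solve (4.2). For $0<b<x$ define

$$\sigma(b,x)=\frac{T(x)-T(b)}{x-b},\qquad K(b,x)=\frac{T(x)\,T(b)}{b\,(x-b)}.$$

If $\gamma(b)\le1$, then $K>\sigma$, and we put

$$\Phi(b,x)=\sqrt{K}+\sqrt{K-\sigma}.$$

Note that $\sigma/\Phi$ and $\Phi$ are the smaller and the larger root of

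$$r^2-2r\sqrt K+\sigma=0, \tag{4.3}$$

and that $\Phi^2\ge\max(K,K-\sigma)\ge|\sigma|$.

**Theorem 4.1** Exponential utilities obey the law. Let $u$ be any other utility.

(a) If $u$ obeys the law, then

$$\gamma(x)\le1\quad\text{for all } x>0, \tag{4.4}$$

$$\sigma(b,x)\le\Phi(b,x)\,\Phi(b,x')\quad\text{for all } b>0 \text{ and } x,x'>b. \tag{4.5}$$

If these conditions do not both hold, the law fails in a market with at most three states and at most two risky assets.

(b) If $u'$ is convex, then (4.4) and (4.5) imply that $u$ obeys the law.

**Proof:** For exponential utility $g=0$, so (3.3), and hence (4.2), holds.

(a) We assume (3.3) only for $X$ with at most three values. The assertion on states and assets then follows from the proof of Theorem 3.2.

Fix $b$ and omit it from the arguments of $\sigma$, $K$ and $\Phi$. Let $\mu$ be a probability on one or two points of $(b,\infty)$. Let $X$ take each such value $x$ with $Q$-probability $\varepsilon\mu(x)T(x)/(x-b)^2$, and the value $b$ otherwise.

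At $b$, both $U$ and $g$ are $O(\varepsilon)$. At $x$ they equal $x-b+O(\varepsilon)$ and $\sigma(x)(x-b)/T(b)+O(\varepsilon)$. Hence, up to $O(\varepsilon^2)$,

$$m-b=\varepsilon\gamma(b)E_\mu K,\qquad \|U\|^2=\varepsilon,\qquad \langle g,U\rangle=\frac{\varepsilon E_\mu\sigma}{T(b)},\qquad \|g\|^2=\frac{\varepsilon E_\mu\sigma^2}{T(b)^2}. \tag{4.6}$$

Dividing (3.3) by $\varepsilon\gamma(b)$ and letting $\varepsilon\to0$, we obtain

$$\sqrt{E_\mu\sigma^2}+E_\mu\sigma\le2E_\mu K. \tag{4.7}$$

We first show that $T(x)\to\infty$ as $x\to\infty$. Since $T$ is not constant, we can choose $b<x_0$ with $\sigma(x_0)\ne0$. Suppose that $T$ is bounded along some sequence $x_j\to\infty$. Then $\sigma(x_j)\to0$ and $K(x_j)\to0$. Put weight $\theta$ on $x_0$ and $1-\theta$ on $x_j$. In the limit (4.7) becomes

$$\sqrt\theta\,|\sigma(x_0)|+\theta\sigma(x_0)\le2\theta K(x_0),$$

which is false for small $\theta>0$.

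Now let $b$ be arbitrary, and let $\mu$ be the point mass at a large $x$. Then $\sigma(x)>0$, and (4.7) reads

$$1-T(b)/T(x)\le T(b)/b.$$

Letting $x\to\infty$ proves (4.4).

Finally, suppose that (4.5) fails. Choose $r$ with

$$0<\Phi(x')<r<\sigma(x)/\Phi(x).$$

For $t>b$ define the convex function

$$f_t(s)=\frac{(\sigma(t)+s)^2}{4s}-K(t),\qquad s>0,$$

whose derivative is $\frac14(1-\sigma(t)^2/s^2)$. Inequality (4.7) says precisely that $\inf_{s>0}E_\mu f_t(s)\le0$.

The number $r$ lies outside the interval between the roots of (4.3), both at $x$ and at $x'$. Therefore $f_x(r^2)>0$ and $f_{x'}(r^2)>0$. Also $|\sigma(x')|<r^2<\sigma(x)$, so $f_x'(r^2)<0<f_{x'}'(r^2)$.

Choose $\mu$ on $\{x,x'\}$ so that $E_\mu f_t$ has derivative zero at $r^2$. By convexity its infimum is its value at $r^2$, which is positive. This contradiction proves (4.5).

(b) We verify (3.3) for an arbitrary $X$, with $b=\min X$. For $x>b$, convexity of $u'$ gives $-u''(x)\le-u''(b)$ and $u'(x)\ge u'(b)+u''(b)(x-b)$. Thus

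$$T(x)\ge\frac{u'(x)}{-u''(b)}\ge T(b)-(x-b),$$

that is, $\sigma(x)\ge-1$.

Let $r=\inf_{x'>b}\Phi(x')$ and $s=r^2$. By (4.4) we have $K\ge1$, so $s\ge1$. By (4.5), $r$ lies between the roots of (4.3) for every $x>b$. Together these facts give

$$0\le\sigma(x)+s\le2\sqrt{sK(x)}.$$

Hence the function $\psi(x)=x-b+(T(x)-T(b))/s$ satisfies

$$\psi(x)\ge0,\qquad \frac{\psi(x)^2}{T(x)}\le\frac{4T(b)(x-b)}{sb}\qquad(x\ge b). \tag{4.8}$$

Put $M=m-b$ and $\lambda=(M+T(b)/s)^{-1}$. Then

$$\lambda\big(\psi(X)-2M\mathbf 1\big)=\frac\lambda sT(X)+\lambda U-\mathbf 1.$$

The projection of this vector on $H$ is $g+\lambda U$. Using (4.8) and $T(X)\ge X\ge b$, we get

$$\|g+\lambda U\|^2\le\lambda^2E_Q\frac{\psi(X)^2+4M^2}{T(X)}\le\frac{4\lambda^2M}{b}\Big(\frac{T(b)}s+M\Big)=\frac{4\lambda M}b.$$

On the other hand,

$$\|g+\lambda U\|^2\ge2\lambda\big(\|g\|\|U\|+\langle g,U\rangle\big).$$

This proves (3.3), and Proposition 4.1 applies. Q.E.D.

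## 5. Measures of Risk Aversion and the Law

We begin with the two conditions of Fishburn and Porter.

**Corollary 5.1** If $u$ obeys the law and is not exponential, then $\gamma\le1$ and $\liminf_{x\to\infty}\gamma(x)>0$. In particular, the law fails with two risky assets for:

(a) every nonexponential utility with nondecreasing absolute risk aversion;

(b) the utility $x+x^{1-\varepsilon}$, $0<\varepsilon<1$, although its relative risk aversion is below $\varepsilon$.

**Proof:** Fix $b$ and $x'$. If $\sigma(b,x)\ge0$, then (4.5) gives

$$\sigma\le2\Phi(b,x')\sqrt K,\qquad\text{where}\quad K=\frac1{\gamma(b)}\Big(\sigma+\frac{T(b)}{x-b}\Big).$$

So $\sigma(b,x)$, and with it $T(x)/x$, is bounded above as $x\to\infty$. In case (a) we have $\gamma(x)\to\infty$, and in case (b) we have $\gamma(x)\to0$. Q.E.D.

**Remark 5.1** The failure can be large. By Theorem 3.1(b) and (4.6), the elasticity $\rho\dot\xi/\xi$ can be made arbitrarily close to

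$$\gamma(b)\,\frac{\frac14E_\mu\sigma^2-\big(E_\mu K-\frac12E_\mu\sigma\big)^2}{E_\mu K}.$$

Suppose that $\gamma(x_j)\to0$ with $x_j\to\infty$. Put weight $1/\sigma(b,x_j)$ on $x_j$ and the rest on a fixed point. Then $E_\mu K$ and $E_\mu\sigma$ stay bounded, while $E_\mu\sigma^2\to\infty$. So the elasticity is unbounded above.

The next two results are positive. The first covers Arrow's hypotheses, because a nonincreasing $A$ makes $-u''=Au'$ decreasing.

**Corollary 5.2** Let $u'$ be convex and $\gamma$ nondecreasing. Then $u$ obeys the law if and only if it is exponential or $\gamma\le1$.

**Proof:** It suffices to derive (4.5) from (4.4). Since $T(x)\le x/\gamma(b)$ for $x>b$, we have $\sigma(b,x)\le1/\gamma(b)$. Since $T(x)\ge x$, we have $\Phi(b,x)^2\ge K(b,x)\ge1/\gamma(b)$, and likewise at $x'$. Q.E.D.

**Corollary 5.3** Let $u\in C^3$ and $\gamma\le\bar\gamma\le1$. Then $u$ obeys the law if

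$$-1\le T'\le c(\bar\gamma):=\frac{(1+\sqrt{1-\bar\gamma})^4}{\bar\gamma^3}.$$

For no $\bar\gamma$ can $c(\bar\gamma)$ be replaced by a larger constant. For $\bar\gamma=1$ the condition reads $0\le u'u'''\le2(u'')^2$.

**Proof:** Since $T'=u'u'''/(u'')^2-1$, the lower bound says that $u'$ is convex. Put

$$\kappa=\frac{1+\sqrt{1-\bar\gamma}}{\sqrt{\bar\gamma}},\qquad t=\frac{T(x)}{x-b}.$$

Then $t\ge\max(\sigma,1/\bar\gamma)$ and $K\ge t/\bar\gamma$, so $\Phi\ge\kappa\sqrt t$. For $\sigma=\sigma(b,x)>0$ it follows that

$$\Phi(b,x)\Phi(b,x')\ge\kappa^2\sqrt{\sigma/\bar\gamma}\ge\sigma,$$

because $\sigma\le c(\bar\gamma)=\kappa^4/\bar\gamma$. This proves (4.5).

Now let $c>c(\bar\gamma)$. Take a smooth convex $T$ with $T(x)=x/\bar\gamma$ on $(0,1]$ and $T'=c$ on $[2,\infty)$. The corresponding utility has $\gamma\le\bar\gamma$ and $0<T'\le c$. In (4.5) put $x'=1$, let $x\to\infty$, and then let $b\to0$. The result is $c\le\kappa^2\sqrt{c/\bar\gamma}$, which is false. Q.E.D.

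**Corollary 5.4** If $\gamma(x)\to1$ as $x\to0$, then $u$ obeys the law if and only if it is logarithmic.

**Proof:** Sufficiency follows from Corollary 5.2. For necessity, note that $u$ is not exponential. As $b\to0$, both $\sigma(b,x)$ and $K(b,x)$ tend to $1/\gamma(x)$. So (4.5) gives $\gamma(x')\le\gamma(x)$ for all $x,x'$, and $\gamma\equiv1$. Q.E.D.

For example, $\log x$, $\sqrt x$ and $\log(1+x)$ each obey the law, while $\log x+\sqrt x$ and $\log x+\log(1+x)$ do not. The last utility describes a logarithmic investor with an independent outside income equal to 0 or 1 with equal probabilities.

## 6. The Case of the Borrower

With one risky asset, a borrower with nonincreasing $A$ obeys the law. Indeed $\langle g,U\rangle=-\mathrm{Cov}_Q(A(X),X)\ge0$, so the first term of (3.2) is negative. With many risky assets the answer is different.

**Theorem 6.1** An expected utility maximizing borrower obeys the law in all finite-state markets with positive returns if and only if $u$ is exponential or there is $a\ge0$ such that

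$$\Big|\sqrt{(x+a)A(x)}-\sqrt{(x'+a)A(x')}\Big|\le2\quad\text{for all } x,x'>0. \tag{6.1}$$

**Proof:** We use Theorem 3.2(b). The exponential case is clear, so assume that $T$ is not constant. Write $\gamma_a(x)=(x+a)A(x)$.

*If.* Let $r=1+\inf\sqrt{\gamma_a}$ and $c=r^2-1$. By (6.1),

$$|\sqrt{\gamma_a}-1|\le r\le\sqrt{\gamma_a}+1,$$

which is equivalent to $(c-\gamma_a)^2\le4\gamma_a$.

Put $\lambda=1/(m+a)$. The vector

$$\lambda T(X)\big(c-\gamma_a(X)\big)=\lambda cT(X)-\lambda U-\mathbf 1$$

has projection $g-\lambda U$ on $H$. Hence

$$2\lambda\big(\|g\|\|U\|-\langle g,U\rangle\big)\le\|g-\lambda U\|^2\le4\lambda^2E_Q[T(X)\gamma_a(X)]=4\lambda,$$

which is (3.4).

*Only if.* Fix $k>1$. We claim that no pair of finitely valued random variables $X>0$ and $h$ satisfies

$$E[T(X)h]=0,\qquad E[h-k]=0,\qquad E[T(X)h^2-(h-k)X]\le0. \tag{6.2}$$

Suppose that such a pair exists, and take its distribution as $Q$. Then $d=T(X)h$ belongs to $H$ and satisfies $\|d\|^2\le\langle d,U\rangle$. Equivalently, $\|d-U/2\|\le\|U\|/2$. By (2.1) and (3.4),

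$$k=Eh=-\langle g,d\rangle\le\tfrac12\big(\|g\|\|U\|-\langle g,U\rangle\big)\le1,$$

a contradiction.

Thus the convex hull of the points

$$\big(T(x)h,\ h-k,\ T(x)h^2-(h-k)x\big),\qquad x>0,\ h\in\mathbb R,$$

misses the ray $\{(0,0,t):t\le0\}$. Separating the two sets gives $(c,a,\beta)\ne0$, with $\beta\ge0$, such that for all $x$ and $h$,

$$cT(x)h-a(h-k)+\beta\big(T(x)h^2-(h-k)x\big)\ge0.$$

If $\beta=0$, then $cT\equiv a$. Since $T$ is not constant, this forces $c=a=0$, which is excluded. So we may take $\beta=1$.

Setting $h=0$ and letting $x\to0$ shows that $a\ge0$. The discriminant condition in $h$ is $(c-\gamma_a)^2\le4k\gamma_a$, that is,

$$(\sqrt{\gamma_a}-\sqrt k)^2\le c+k\le(\sqrt{\gamma_a}+\sqrt k)^2.$$

Hence $|\sqrt{\gamma_a}-\sqrt{c+k}|\le\sqrt k$ everywhere. So (6.1) holds with $2\sqrt k$ in place of 2, for some $a=a_k\ge0$.

If $A(x)\ne A(x')$, the left side of (6.1) tends to infinity with $a$. The $a_k$ therefore stay bounded as $k\downarrow1$, and any limit point satisfies (6.1). Q.E.D.

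**Corollary 6.1** If $u'(0+)=\infty$, the condition of Theorem 6.1 is

$$\sqrt{\sup\gamma}-\sqrt{\inf\gamma}\le2.$$

**Proof:** Here $A$ is unbounded near 0. So $u$ is not exponential, and (6.1) forces $a=0$. Q.E.D.

For example, $u'(x)=x^{-p}+x^{-q}$ with $p,q>0$ always has decreasing absolute risk aversion. Yet this borrower obeys the law in all the markets of Theorem 6.1 exactly when $|\sqrt p-\sqrt q|\le2$.

## 7. Short Sales and Shift Additivity

The certainty equivalent $C(X)$ of a smooth criterion is defined by $V(C(X)\mathbf 1)=V(X)$. It is *shift additive* if $C(X+c\mathbf 1)=C(X)+c$ for all $X$ and all $c>0$.

**Theorem 7.1** For a smooth criterion the following are equivalent.

(a) The short seller obeys the law in all markets, with returns of either sign.

(b) $g=0$ at every $X$.

(c) The certainty equivalent is shift additive.

**Proof:** (b) implies (a) by Propositions 2.2 and 2.3.

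To prove that (a) implies (b), fix $X$ and a nonzero $v\in H$. Choose a basis $Z_1,\dots,Z_{S-1}$ of $H$ with $\langle v,Z_i\rangle=1$. Take $R_i=\mathbf 1+Z_i$, $\rho=1$ and $w=m$. Then $X$ is the short seller's optimal final wealth, and by (2.2),

$$\dot\xi=\Delta(v):=\big(m-\langle v,U\rangle\big)\langle g,v\rangle-\|v\|^2. \tag{7.1}$$

If $g\ne0$, then $\Delta(\theta g)>0$ for small $\theta>0$, and the law fails.

Next, let $Q'$ be the derivative of $Q$ in the direction $\mathbf 1$. Then $Q'^T\mathbf 1=0$, and $Q'^Td=\langle g,d\rangle$ for $d\in H$. So (b) holds exactly when $Q(X+c\mathbf 1)=Q(X)$ for all $X$ and $c>0$. Since $\nabla C$ is proportional to $Q$, (c) implies (b).

Conversely, assume (b). Then $V$ and $V(\cdot+c\mathbf 1)$ have proportional gradients. Let $X$ be nonconstant, let $Y=C(X)\mathbf 1$, and let $L$ be their componentwise minimum. The function

$$(s,t)\mapsto V\big(L+s(X-L)+t(Y-L)\big)$$

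has positive partial derivatives on $[0,1]^2$ and equal values at $(1,0)$ and $(0,1)$. So a $C^1$ level curve of $V$ joins $X$ to $Y$. The function $V(\cdot+c\mathbf 1)$ is constant along this curve, which gives $C(X+c\mathbf 1)=C(X)+c$. Q.E.D.

By Propositions 2.2 and 2.3, condition (b) also gives the law for lenders and borrowers. This recovers the monotonicity asserted in [2, Theorem 5.1], including at corner solutions.

For expected utility, short sales alone force the exponential form, even when all returns are positive.

**Corollary 7.1** An expected utility maximizing short seller obeys the law in all finite-state markets with positive returns if and only if $u$ is exponential.

**Proof:** Sufficiency follows from $g=0$. If $T$ is not constant, take $X=(x_1,x_2)$ with $T(x_1)\ne T(x_2)$, and take $v\in H$ with $\Delta(v)>0$.

Split off from state 1 a new state of $Q$-probability $\varepsilon$, with indicator $\chi$, in which $X$ and $v$ keep their values. For a constant $N$ put

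$$v_\varepsilon=v+N(\chi-\varepsilon\mathbf 1),\qquad Z=\tfrac12(\chi/\varepsilon-\mathbf 1).$$

Both vectors lie in the new, two-dimensional space $H$. As $\varepsilon\to0$, we have $\|v_\varepsilon-v\|\to0$ and

$$\langle v_\varepsilon,Z\rangle\to\tfrac12\big(A(x_1)(v_1+N)-E_Q[A(X)v]\big).$$

Fix $N$ so that this limit exceeds 1. Then fix $\varepsilon$ so that $\Delta(v_\varepsilon)>0$ and $\langle v_\varepsilon,Z\rangle>1$.

The point $Z/\langle v_\varepsilon,Z\rangle$ lies on the line $\{d\in H:\langle v_\varepsilon,d\rangle=1\}$, and all its components exceed $-1$. Choose two distinct points $Z_1,Z_2$ on this line close to it. They form a basis of $H$, the returns $\mathbf 1+Z_i$ are positive, and (7.1) gives $\dot\xi>0$. Q.E.D.
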